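\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\Wb}{\overline{W}}

\title{Sparse Regularised Optimal Transport in Infinite Dimensions:\\
Hub-Free Graphs and Their Spectra for Gaussian-Type Data\\ with Power-Law Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
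Quadratically regularised optimal transport turns a point cloud into a sparse, bistochastic affinity matrix. Its reported advantages are largest for high-dimensional data, whereas its small-regularisation theory assumes a fixed finite dimension. We analyse the exact transport graph of $N$ samples in an infinite-dimensional Hilbert space. The sampling law is a Gaussian measure with covariance eigenvalues of order $k^{-\alpha}$, $\alpha>1$, possibly reweighted by a sufficiently smooth log-Lipschitz density. The regularisation lies between $(\log N)^{12\alpha+9}$ and $N^{1-a}$ for some $a>0$, which allows polylogarithmic degrees. We prove that the graph equalises its own neighbourhoods: almost all vertices have asymptotically the same degree and the same perplexity, their edge weights are asymptotically exponential, and no degree exceeds a constant multiple of the typical one. We also prove that each eigenvalue and eigenspace of the rescaled graph Laplacian converges to that of the Langevin operator of the sampling law. Both conclusions persist under heteroskedastic Gaussian noise of constant size, provided it is spread over a large enough polylogarithmic number of dimensions. For comparison, in the Gaussian case a nearest-neighbour graph with at most $N^{1-a}$ neighbours sends almost all of its edges to a polynomially small fraction of the points.
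\end{abstract}

\section{Introduction}

Curves, images and expression profiles are routinely analysed by joining each observation to a few neighbours and diagonalising the Laplacian of the resulting graph. The usual justification is that the data lie on a manifold of small dimension $d$. Often there is no such $d$. The principal variances decay like a power of their rank, and each refinement of the scale reveals new directions. A manifold blurred by correlated noise is of this kind, and so is a sample of Brownian paths.

\citet{zhang} proposed to build the graph by quadratically regularised optimal transport (QOT) of the sample to itself. In their high-dimensional examples, its leading eigenvectors stay informative while those of nearest-neighbour graphs deteriorate, and its neighbourhood sizes vary far less than those of entropic transport. They asked for a quantitative explanation and for the limiting operator outside their setting. They also asked whether one could add row-wise constraints on the neighbourhood size.

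We address these questions for a class of infinite-dimensional sampling laws. Section~\ref{sec:background} gives the background and Section~\ref{sec:contrib} summarises our contributions. Section~\ref{sec:theory} states the results, Section~\ref{sec:results} applies them to examples, and Section~\ref{sec:conclusion} lists open questions. The main proofs are in the appendix.

\subsection{Graphs, affinity matrices and operators on a Hilbert space}
\label{sec:background}

Let $X_1,\dots,X_N$ be independent samples from a probability measure $\mu$ on a separable Hilbert space $H$ with norm $|\cdot|$. Let $C$ be a symmetric cost matrix, by default $C_{ij}=\frac12|X_i-X_j|^2$.

\subsubsection{The sparse affinity matrix}
Write $\mathcal K^\circ$ for the set of symmetric, non-negative $N\times N$ matrices with unit row sums and zero diagonal. For $\eps>0$, the QOT affinity matrix is
\begin{equation}\label{eq:QOT}
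W=\operatorname*{argmin}_{A\in\mathcal K^\circ}\ \langle A,C\rangle+\frac\eps2\|A\|_F^2 .
\end{equation}
Bistochastic projections in Frobenius norm were introduced by \citet{zass}. The transport formulation is due to \citet{matsumoto} and \citet{zhang}; see \citet{lorenz} for duality and algorithms. By the optimality conditions, a matrix of $\mathcal K^\circ$ equals $W$ as soon as its off-diagonal entries have the form $\eps^{-1}[v_i+v_j-C_{ij}]_+$. The potential $v$ is not explicit and depends on the whole sample. The degree and the perplexity of row $i$ are
\[
\deg(i)=\#\{j:W_{ij}>0\},\qquad \operatorname{Perp}(i)=\exp\Big(-\sum_jW_{ij}\log W_{ij}\Big).
\]

\subsubsection{Limits in finite dimension}
Spectral convergence on compact manifolds is known for radius and nearest-neighbour graphs \citep{calder}. For the entropic bistochastic normalisation, see \citet{wormell} and \citet{cheng}, and see \citet{landa} for its robustness to heteroskedastic noise. \citet{agarwal} relate entropic self-transport in $\reals^d$ to the Langevin diffusion.

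For QOT, \citet{zhang} prove pointwise convergence on a uniformly sampled manifold, after replacing the potential by a constant. The continuous problem in $\reals^d$ with small regularisation $\delta$ is by now well understood. Its value is studied by \citet{eckstein} and \citet{garriz}. Its sections have size $\delta^{1/(d+2)}$ \citep{wiesel,gvalani,gsn1}, and its rescaled conditional laws converge to parabolic caps \citep{gsn2}. These results are for fixed $d$, and the scale $\delta^{1/(d+2)}$ degenerates as $d\to\infty$.

\subsubsection{What changes in infinite dimensions}
An infinite-dimensional Gaussian measure has no Lebesgue density, and the masses of its small balls vary enormously with the centre. It is not doubling uniformly in the scale, which the general theory of \citet{divol} requires. Nearest-neighbour graphs in high dimensions develop \emph{hubs}, points that are neighbours of a great many others \citep{radovanovic}.

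The work closest to our setting is that of \citet{zhong}. They study the large-data limit of the graph Dirichlet energy of a fixed function, for an explicit kernel and Gaussian data in a Hilbert space. Convergence of eigenvalues needs more, because all functions of low energy must be controlled, including those concentrated on rare points.

\subsection{Contributions: from a global penalty to equal neighbourhoods}
\label{sec:contrib}

We consider laws $\mu=e^{-V}\gamma$, where $\gamma$ is Gaussian with power-law covariance and $V$ is Lipschitz and sufficiently smooth (Assumptions~\ref{as:spec} and~\ref{as:V}). For these laws we:
\begin{itemize}
\item show that the exact QOT graph has no hubs, and find the limiting law of its rows;
\item prove that its Laplacian converges spectrally to the Langevin operator of $\mu$, already at polylogarithmic degree;
\item show that these conclusions survive high-dimensional heteroskedastic noise, and compare them with nearest-neighbour graphs and entropic transport.
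\end{itemize}

\subsubsection{Sketch of the theoretical results}

\noindent\textbf{Sketch of Theorem~\ref{thm:main}.}
\textit{Let Assumptions~\ref{as:spec} and~\ref{as:V} hold and let $(\log N)^{12\alpha+9}\le\eps\le N^{1-a}$ for some $a>0$. There is an explicit $\tau\asymp(\log N)^{-\alpha}$ such that, with probability tending to one, all degrees are $O(\eps/\tau)$ and all but $o(N)$ of them are $(1+o(1))\eps/\tau$. Each eigenvalue and eigenspace of
\[
L_N=\frac{4N}{\eps\|W\|_F^2}\,(I-W)
\]
converges to that of the operator associated with the form $\int|\nabla f|^2\diff\mu$ on $L^2(\mu)$.}

\medskip
The rescaling in $L_N$ uses no knowledge of $\mu$. Equal perplexities, which \citet{vanassel} enforce by one constraint per row, arise here from the single parameter $\eps$.

\subsubsection{Idea of the proof}
We never compute the potential. A row of the continuous plan is supported on a convex set, and the mean height of the row over this set acts as a local temperature. The argument has four parts.

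First, a change of variables in about $\log N$ coordinates shows that points of low temperature, which would be hubs, are extremely rare. This is in the spirit of Alexandrov's estimate for gradient images. Second, we compare the plan in relative entropy with an explicit entropic plan, and deduce that the temperature is asymptotically constant. This is a form of the equivalence of ensembles \citep{diaconis}.

Third, the sensitivity of a row to its base point is bounded by the divergence of the barycentric map. One integration by parts turns this into a self-bounding inequality, and compactness follows by a criterion of the kind introduced by \citet{daprato}. Further integrations by parts identify the limit. Fourth, compactness keeps the spectrum away from $-1$. This makes the marginal equations stable enough to pass from $\mu$ to the sample.

\section{Theoretical contributions}
\label{sec:theory}

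We identify $H$ with $\ell^2$. Let $\gamma$ be the centred Gaussian measure with covariance $\Sigma=\diag(\sigma_1^2,\sigma_2^2,\dots)$. The following two assumptions are in force throughout.

\begin{assum}\label{as:spec}
For some $\alpha>1$, the sequence $k^\alpha\sigma_k^2$ is bounded away from zero and infinity.
\end{assum}

\begin{assum}\label{as:V}
The probability measure $\mu$ equals $e^{-V}\gamma$, where $V$ is Fr\'echet differentiable, $\nabla V$ is bounded, and $|\nabla V(x)-\nabla V(y)|^2\le\sum_k\omega_k(x_k-y_k)^2$ for a summable sequence $\omega_k\ge0$.
\end{assum}

Let $\EC(f)=\int|\nabla f|^2\diff\mu$. Its domain is the closure of the \emph{cylindrical} functions, by which we mean smooth functions of finitely many coordinates that are bounded together with their derivatives. The Langevin operator $L$ is the non-negative self-adjoint operator of $\EC$ on $L^2(\mu)$. On cylindrical functions,
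\[
Lf=-\sum_k\big(\partial_k^2f+\beta_k\partial_kf\big),\qquad \beta_k(x)=-x_k/\sigma_k^2-\partial_kV(x).
\]
We shall see that $L$ has discrete spectrum $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$.

We first study the continuous problem with regularisation $\delta\to0$, and later take $\delta=\eps/N$. Put $D=\log(1/\delta)$ and define $\tau=\tau(\delta)$ by
\begin{equation}\label{eq:tau}
\mathcal I(\tau)=D,\qquad \mathcal I(t):=\frac12\sum_k\log\frac{1+\sqrt{1+4\sigma_k^4/t^2}}2 .
\end{equation}
The function $\mathcal I$ is continuous and strictly decreasing, and $\mathcal I(t)\asymp t^{-1/\alpha}$ for small $t$. Hence $\tau\asymp D^{-\alpha}$ and $D\tau\to0$.

The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, may depend on $\mu$ and on fixed exponents. They never depend on $\delta$, $N$ or $x$, and they depend on a coordinate $k$ only where we write $\lesssim_k$. All estimates are for small $\delta$.

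\subsection{Optimal potentials and the absence of hubs}

\begin{lemma}\label{lem:pot}
There is $u\in C^1(H)$ such that $s(x,y)=u(x)+u(y)-\frac12|x-y|^2$ is concave in each variable and
\begin{equation}\label{eq:marg}
\int [s(x,y)]_+\diff\mu(y)=\delta\qquad\text{for every }x\in H.
\end{equation}
Let $\mu_x$ be $\mu$ conditioned on the open convex set $S_x=\{y:s(x,y)>0\}$. Then
\[
T(x):=x-\nabla u(x)=\int y\diff\mu_x(y),\qquad \tfrac12|\nabla u(x)|^2<u(x)\lesssim1+|x|^2 .
\]
\end{lemma}

The continuous QOT plan is $\pi=w\,\mu\otimes\mu$ with $w=s_+/\delta$. Its Markov operator $Pg(x)=\int w(x,y)g(y)\diff\mu(y)$ is self-adjoint and Hilbert--Schmidt. We use two versions of the local temperature:
\[
h(x)=\int s\diff\mu_x=\frac{\delta}{\mu(S_x)},\qquad
\vartheta(x)=\frac1{2\delta}\int s_+^2\diff\mu(y).
\]
A sample point at $x$ should have about $N\mu(S_x)=\eps/h(x)$ neighbours, so hubs are points where $h$ is small.

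\begin{proposition}[No hubs]\label{prop:hubs}
\leavevmode
\begin{enumerate}
\item[(i)] For every $x$, we have $\delta\le h(x)\lesssim(1+|x|^2)/D$ and $\vartheta(x)\asymp h(x)$.
\item[(ii)] Outside a set of $\mu$-measure $O(\delta^c)$, we have $h\lesssim\tau$ and $u\lesssim D\tau$.
\item[(iii)] For every $\kappa\in(0,1]$, we have $\mu(h\le\kappa\tau)\lesssim(C\kappa)^{D/3}$.
\end{enumerate}
\end{proposition}

By taking $\kappa$ to be a small constant, the bound in (iii) can be made smaller than any fixed power of $\delta$.

\subsection{Comparison with entropic transport and the law of a row}

For $t>0$, define $\rho_k\in(0,1)$ by $\rho_k/(1-\rho_k^2)=\sigma_k^2/t$. Let $R_t$ be the Gaussian coupling of $\gamma$ with itself under which the pairs $(x_k,y_k)$ are independent with correlations $\rho_k$. This is the entropic plan with regularisation $t$ \citep{janati,minh}. Its mutual information is $-\frac12\sum_k\log(1-\rho_k^2)=\mathcal I(t)$.

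\begin{theorem}[Equivalence of ensembles]\label{thm:ens}
As $\delta\to0$, we have $\KL(\pi|R_\tau)=o(D)$. For every integer $n\ge1$,
\[
\int(s/\tau)^n\diff\mu_x\longrightarrow n!\qquad\text{in $\mu$-probability.}
\]
Moreover, $h/\tau\to1$ and $\vartheta/\tau\to1$ in $L^p(\mu)$ for every finite $p$.
\end{theorem}

\subsection{Convergence of the continuous operator}

For $g\in L^2(\mu)$ and either sign, put
\[
\Gamma_\pm(g)(x)=\int\min\{s(x,y)/h(x),1\}\,\big(g(y)\pm g(x)\big)^2\diff\mu_x(y).
\]
Note that $\Gamma_\pm(g)(x)\le\int(g(y)\pm g(x))^2w(x,y)\diff\mu(y)$. The next result rules out spurious eigenvectors at both ends of the spectrum.

\begin{proposition}[Compactness]\label{prop:comp}
Fix a sign and let $\delta\to0$ along a sequence. If $\|g_\delta\|_{L^2(\mu)}\le1$ and $\int\Gamma_\pm(g_\delta)\diff\mu=O(\tau)$, then $(g_\delta)$ is relatively compact in $L^2(\mu)$. Furthermore, there are $\eta_\delta\to0$ such that
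\begin{equation}\label{eq:signless}
\|g\|_{L^2(\mu)}^2\le\frac{\eta_\delta}\tau\int\Gamma_+(g)\diff\mu\qquad\text{for all }g\in L^2(\mu).
\end{equation}
\end{proposition}

Write $z=y-x$ for a step of the plan, and $u_k=\partial_ku$.

\begin{proposition}[Single coordinates]\label{prop:coord}
For every finite $p$, we have $\sup_k\|z_k\|_{L^p(\pi)}\lesssim\sqrt\tau$. For each fixed $k$, we have $\|u_k\|_{L^p(\mu)}=o(\sqrt\tau)$ and $\|\partial_k\vartheta\|_{L^2(\mu)}\lesssim_k\tau$.
\end{proposition}

\begin{theorem}\label{thm:pop}
The operator $L$ has compact resolvent and $\lambda_1>0$. Let $1=p_0\ge p_1\ge\cdots$ be the largest eigenvalues of $P$, with orthonormal eigenfunctions $\psi_j$. As $\delta\to0$, for each fixed $j$,
\[
\frac2\tau(1-p_j)\to\lambda_j,\qquad
\operatorname{dist}_{L^2(\mu)}\big(\psi_j,\ker(L-\lambda_j)\big)\to0 .
\]
In addition, $(1+\inf\operatorname{spec}P)/\tau\to\infty$.
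\end{theorem}

\subsection{Convergence of the exact discrete operator}

We can now state the main theorem. It allows costs of the form
\begin{equation}\label{eq:cost}
C_{ij}=\tfrac12|X_i-X_j|^2+\xi_i+\xi_j+E_{ij},\qquad i\ne j .
\end{equation}
The numbers $\xi_i$ are arbitrary and $E$ is symmetric. Both may be random and may depend on the sample.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:spec} and~\ref{as:V} hold, fix $a\in(0,1)$, and suppose that
\[
(\log N)^{12\alpha+9}\le\eps\le N^{1-a},\qquad
\mathbb P\Big(\max_{i\ne j}|E_{ij}|\le(\log N)^{-12\alpha-9}\Big)\to1 .
\]
Let $W$ solve \eqref{eq:QOT} for the cost \eqref{eq:cost}, and let $\tau=\tau(\eps/N)$. The following hold as $N\to\infty$, all limits being in probability.
\begin{enumerate}
\item[(a)] \emph{No hubs.} With probability tending to one, $\max_i\deg(i)\lesssim\eps/\tau$.
\item[(b)] \emph{Equal rows.} Let $i$ be an independent, uniformly chosen index. For every continuous $\phi$ of polynomial growth on $[0,\infty)$,
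\[
\frac\tau\eps\sum_{j:\,W_{ij}>0}\phi\Big(\frac\eps\tau W_{ij}\Big)\to\int_0^\infty\phi(t)e^{-t}\diff t .
\]
In particular $\frac\tau\eps\deg(i)\to1$ and $\frac\tau\eps\operatorname{Perp}(i)\to e^{\gamma_E-1}$, where $\gamma_E$ is Euler's constant. Also, $\eps\|W\|_F^2/(2N\tau)\to1$.
\item[(c)] \emph{Eigenvalues.} Let $\lambda_0^N\le\lambda_1^N\le\cdots$ be the eigenvalues of $L_N=4N(I-W)/(\eps\|W\|_F^2)$. Then $\lambda_j^N\to\lambda_j$ for each fixed $j$.
\item[(d)] \emph{Eigenvectors.} Fix an eigenvalue $\lambda$ of $L$ and a basis $f_1,\dots,f_m$ of its eigenspace. Consider the span of the vectors $(f_l(X_i))_{i\le N}$, $l\le m$, and the span of the eigenvectors of $L_N$ with indices in $\{j:\lambda_j=\lambda\}$. The principal angles between these two spaces tend to zero.
\end{enumerate}
\end{theorem}

If $\sigma_k^2\sim Ak^{-\alpha}$, then \eqref{eq:tau} is a Riemann sum. Evaluating the integral in terms of the Beta function gives
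\[
\tau\sim A\Big(\frac{c_\alpha}{\log(N/\eps)}\Big)^{\alpha},\qquad
c_\alpha=\int_0^1\Big(\frac{1-\rho^2}\rho\Big)^{1/\alpha}\frac{\rho\diff\rho}{1-\rho^2}
=\frac12\mathrm B\Big(\frac1\alpha,1-\frac1{2\alpha}\Big).
\]
The typical degree $\eps/\tau$ is then known together with its constant.

\subsection{Relation to the porous medium profile}

In $\reals^d$, a rescaled row of the plan has the compactly supported Barenblatt profile of the porous medium equation. Its squared width is proportional to the power $-2/(d+2)$ of the sampling density \citep{zhang,garriz,gsn2}. In our model, Theorem~\ref{thm:ens} shows that the dependence on the density disappears. The profile changes as well, although the plan remains sparse.

\begin{corollary}\label{cor:gauss}
For fixed $m$, the law of $(z_1,\dots,z_m)/\sqrt\tau$ under $\pi$ converges to the standard Gaussian law on $\reals^m$ as $\delta\to0$.
\end{corollary}

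\section{Results}
\label{sec:results}

\subsection{Application: a smooth signal with correlated and heteroskedastic noise}

Let $X=Y+Z$, where $Z\sim\gamma$ and $Y$ is independent of $Z$ with $|\Sigma^{-3/2}Y|$ bounded. The law of $Y$ is otherwise arbitrary. It may live on a manifold, or on a finite set, which gives a Gaussian mixture. By the Cameron--Martin formula, $X$ has law $e^{-V}\gamma$ with
\[
e^{-V(x)}=\E\exp\big(\langle\Sigma^{-1}Y,x\rangle-\tfrac12|\Sigma^{-1/2}Y|^2\big).
\]
Thus $-\nabla V(x)$ and $-\nabla^2V(x)$ are the conditional mean and covariance of $\Sigma^{-1}Y$ given $X=x$. It follows that $\nabla V$ is bounded and $|\nabla^2V(x)v|\lesssim|\Sigma^{1/2}v|$. Assumption~\ref{as:V} therefore holds with $\omega_k=C\sigma_k^2$.

Now let $\mu$ be any law satisfying our assumptions, and suppose that we only observe $\widetilde X_i=X_i+\eta_i$. Given the clean sample, let the $\eta_i$ be independent centred Gaussian vectors whose covariances satisfy $\tr\Sigma_i\le C$ and $\|\Sigma_i\|\le C/p$. The covariances may depend on the clean sample. This is a Gaussian version of the noise model of \citet{landa} and \citet{zhang}, who keep $N$ fixed.

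\begin{corollary}
If $p\ge(\log N)^{24\alpha+21}$ and $\eps$ is as in Theorem~\ref{thm:main}, then all conclusions of that theorem hold for $C_{ij}=\frac12|\widetilde X_i-\widetilde X_j|^2$.
\end{corollary}

\begin{proof}
We have \eqref{eq:cost} with $\xi_i=\frac12|\eta_i|^2$ and $E_{ij}=\langle X_i-X_j,\eta_i-\eta_j\rangle-\langle\eta_i,\eta_j\rangle$. With probability tending to one, all $|X_i|^2$ and $|\eta_i|^2$ are $O(\log N)$. Each of the two terms of $E_{ij}$ is then conditionally Gaussian with variance $O(p^{-1}\log N)$. A union bound gives $\max|E_{ij}|\lesssim p^{-1/2}\log N$ with probability tending to one.
\end{proof}

\subsection{Application: Brownian paths}

Let the $X_i$ be Brownian paths in $H=L^2[0,1]$. Then $\sigma_k^{-1}=(k-\frac12)\pi$, $\alpha=2$ and $V=0$. The operator $-L$ generates the stochastic heat equation on $[0,1]$ with a Dirichlet condition at $0$ and a Neumann condition at $1$. For $(\log N)^{33}\le\eps\le N^{1-a}$, the eigenvalues of $L_N$ converge to the numbers
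\[
\frac{\pi^2}4\sum_kn_k(2k-1)^2 ,
\]
listed with multiplicity, where $(n_k)$ runs over the finitely supported sequences of non-negative integers. The limiting eigenspaces are spanned by products of Hermite polynomials in the Karhunen--Lo\`eve coefficients.

\subsection{Application: comparison with other affinity matrices}

The regularity in Theorem~\ref{thm:main} comes from the construction and not from the data.

\begin{proposition}\label{prop:knn}
Let $V=0$ and $1\le K\le N^{1-a}$. Draw an arrow from each $X_i$ to each of its $K$ nearest neighbours. There are sets $\mathcal H_N\subset H$ with $\gamma(\mathcal H_N)\le N^{-c}$ such that the fraction of arrows ending in $\mathcal H_N$ tends to one in probability.
\end{proposition}

With high probability, the largest degree of this graph thus exceeds $K$ by a power of $N$. After symmetrisation, the bottom eigenvector of its symmetrically normalised Laplacian is the square root of the degree. A non-vanishing share of its squared norm therefore sits on $o(N)$ points. We make no claim about other normalisations.

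For entropic transport we compare the continuous plans, again with $V=0$. The analogue of $\operatorname{Perp}(i)/N$ is $e^{-\KL}$, where $\KL$ is the relative entropy of a row with respect to $\gamma$. A Gaussian computation and Theorem~\ref{thm:ens} give, respectively,
\begin{align*}
\KL\big(R_\tau(\cdot|x)\,\big|\,\gamma\big)&=D+\tfrac12\sum_k\rho_k^2\big(x_k^2/\sigma_k^2-1\big),\\
\KL\big(\pi(\cdot|x)\,\big|\,\gamma\big)&=D+\log\tau+1-\gamma_E+o_{\mathbb P}(1).
\end{align*}
The first expression is asymptotically normal with variance $\frac12\sum_k\rho_k^4\asymp D$. Entropic perplexities therefore spread over factors $\exp(\pm c\sqrt D)$, while quadratic ones agree up to $1+o(1)$. This matches the contrast that \citet{zhang} observed on Gaussian mixtures and handwritten digits.

\section{Conclusion and open questions}
\label{sec:conclusion}

For Gaussian-type data with a power-law spectrum, one global quadratic penalty produces a sparse, nearly regular graph whose spectrum identifies the Langevin operator of the data.

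Our results come without a rate of convergence. Since $\tau$ is a power of $1/\log N$, we expect any rate to be logarithmic. We have not optimised the exponent $12\alpha+9$, and the smallest degree at which the spectrum converges is open. The proofs use the polynomial decay of the variances and do not cover exponential decay. Assumption~\ref{as:V} also excludes most local potentials $V(x)=\int_0^1v(x(t))\diff t$, which describe conditioned diffusions. Finally, our comparison with entropic transport concerns continuous plans only. We have not determined the perplexity that the empirical entropic graph needs for spectral convergence.

\appendix

\section{Supplementary theory}

\subsection{Conventions and quoted results}

We write $\E$ for expectation under $\pi$, and $\E_x$ for the conditional expectation given $x$. Thus $\E_xF=\int(s/h)F\diff\mu_x$ and $\vartheta=\frac12\E_xs$. The norm $\|\cdot\|_p$ is that of $L^p(\mu)$ or $L^p(\pi)$. We put
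\[
b=\nabla_xs=y-T(x),\qquad B(x)=\E_x\,y,\qquad J=\{k:D<k\le2D\}.
\]
On $J$ we have $\sigma_k^2\asymp\tau$. Every $\delta^c$ is eventually smaller than any power of $\tau$.

Since $V$ is Lipschitz, $e^{\pm V}$ has all moments under $\gamma$. Hence $\mu(\mathcal A)\lesssim\gamma(\mathcal A)^{1/2}$ and $\gamma(\mathcal A)\lesssim\mu(\mathcal A)^{1/2}$ for all Borel sets $\mathcal A$. Also $\|x_k\|_p\lesssim\sigma_k$ and $\|\beta_k\|_p\lesssim1/\sigma_k$. With $\partial_k^\mu F=\partial_kF+\beta_kF$, integration by parts reads
\begin{equation}\label{eq:ibp}
\int\partial_k^\mu F\diff\mu=0 .
\end{equation}
It holds if $F$ is locally Lipschitz and $F,\partial_kF$ grow at most polynomially. For fixed $\delta$, Lemma~\ref{lem:pot} provides this growth wherever we use \eqref{eq:ibp}.

We quote the following results. They are dimension-free, and pass to $H$ by projection on finitely many coordinates.
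\begin{enumerate}
\item[(T1)] Let $\gamma_S$ be $\gamma$ conditioned on a non-empty open convex set $S$. It is log-concave, its covariance is at most $\Sigma$, and $\int e^{f-\int f\diff\gamma_S}\diff\gamma_S\le\exp(\frac12\|\Sigma\|\operatorname{Lip}(f)^2)$ \citep{brascamp,bakry}. For a log-concave random vector, the $L^p$ norm of its length is at most $C_p$ times the $L^1$ norm \citep{borell}.
\item[(T2)] Let $F\in C^1(H)$, and let $\Theta\ge0$ satisfy $\int e^{\Theta^2}\diff\gamma\le2$. With universal constants,
\[
\int|F|\Theta\diff\gamma\lesssim\int\big(|F|+|\Sigma^{1/2}\nabla F|\big)\diff\gamma,\qquad
\int\Big|F-\int F\diff\gamma\Big|\diff\gamma\lesssim\int|\Sigma^{1/2}\nabla F|\diff\gamma .
\]
The first is the dual form of the embedding of $W^{1,1}(\gamma)$ in $L\log^{1/2}L$ \citep{ledoux,fukushima}. The second, for integrable $F$, is the $L^1$ Poincar\'e inequality \citep{pisier}.
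\item[(T3)] Let $Y_1,\dots,Y_n$ be independent copies of a vector $Y$ with $|Y|\le M$ and $\|\E\,Y\otimes Y\|\le2$. For $t\in(0,1)$, the probability that $\|n^{-1}\sum_iY_i\otimes Y_i-\E\,Y\otimes Y\|>t$ is at most $2\exp(-cnt^2/(M^2\log n))$ \citep[Theorem~3.1]{rudelson}.
\end{enumerate}

\subsection{The potential and its sections}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
The cost is symmetric, non-negative and square-integrable. By \citet[Theorem~2.2]{nutz}, some $u_0\in L^1(\mu)$ therefore satisfies \eqref{eq:marg} for almost every $x$. Put $\varphi_0=\frac12|\cdot|^2-u_0$ and
\[
\Phi(x,t)=\int[\langle x,y\rangle-\varphi_0(y)-t]_+\diff\mu(y).
\]
This function is convex and Lipschitz. In $t$ it decreases from $\infty$ to $0$, strictly where it is positive. Let $\varphi(x)$ be the solution of $\Phi(x,\varphi(x))=\delta$. The epigraph of $\varphi$ is the closed convex set $\{\Phi\le\delta\}$, so the finite function $\varphi$ is convex and continuous. It equals $\varphi_0$ almost everywhere. With $u=\frac12|\cdot|^2-\varphi$ we obtain \eqref{eq:marg} for all $x$, and $s(x,y)=\langle x,y\rangle-\varphi(x)-\varphi(y)$.

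The function $t\mapsto\gamma(s(x,\cdot)>t)$ is log-concave, hence continuous where it is positive. The corresponding level sets of $s(x,\cdot)$ are thus null. By dominated convergence, $\Phi$ is $C^1$ on $\{\Phi>0\}$. The implicit function theorem gives $\varphi\in C^1$ and the usual barycentre formula $\nabla\varphi(x)=\int y\diff\mu_x$.

Write $T=T(x)$. Jensen's inequality and the bound $\varphi(T)\ge\varphi(x)+\langle T,T-x\rangle$ give
\[
0<h(x)\le s(x,T)\le2\langle x,T\rangle-|T|^2-2\varphi(x)=2u(x)-|x-T|^2 .
\]
Finally, as $u>0$, we have $\delta\ge\int s\diff\mu(y)\ge u(x)-\frac12\int|x-y|^2\diff\mu(y)$.
\end{proof}

\begin{lemma}\label{lem:sections}
Let $\gamma_x=\gamma_{S_x}$ and $h_\gamma(x)=\int s\diff\gamma_x$. The following hold uniformly in $x$ and $\delta$.
\begin{enumerate}
\item[(i)] $h\asymp h_\gamma\asymp\vartheta$. Moreover $\int s^n\diff\gamma_x\le n!\,h_\gamma^n$ for integers $n\ge 1$, and $\int(s/h)^p\diff\mu_x\lesssim1$ for each $p\ge-\frac12$.
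\item[(ii)] $\gamma(s(x,\cdot)>-t)\le e^{t/h_\gamma}\gamma(S_x)$ for $t>0$, and $\mu(|s(x,\cdot)|\le t)\lesssim(t/h)^{1/2}\mu(S_x)$ for $0<t\le h$.
\item[(iii)] For every bounded operator $A$ and finite $p$, $\|Ab\|_{L^p(\mu_x)}\lesssim\|Ab\|_{L^2(\mu_x)}\lesssim(\tr A\Sigma A^*)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply (T1) to multiples of $V$. For open convex $S$, the density $\mathrm d\mu_S/\mathrm d\gamma_S$ and its reciprocal have all their moments bounded, uniformly in $S$. Suppose that all $L^p(\gamma_S)$ norms of a non-negative variable are comparable to its mean. By H\"older's inequality, so are all its $L^p(\mu_S)$ norms. Together with (T1), this proves (iii). For the last bound there, note that centring at the mean of $\gamma_x$ instead of $T(x)$ can only increase the $L^2(\mu_x)$ norm.

The function $F(t)=\gamma(s(x,\cdot)>t)/\gamma(S_x)$ is log-concave, with $F(0)=1$ and $\int_0^\infty F=h_\gamma$. Hence $F(t+t')\le F(t)F(t')$ for $t,t'\ge0$. It follows that
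\[
\int s^n\diff\gamma_x=n!\int_{\reals_+^n}F(t_1+\dots+t_n)\diff t\le n!\,h_\gamma^n,
\qquad h_\gamma\le t+F(t)h_\gamma .
\]
The second inequality says that $\gamma_x(s\le t)\le t/h_\gamma$, so $\int(s/h_\gamma)^{-3/4}\diff\gamma_x\lesssim1$. Transferring these bounds to $\mu_x$ proves (i), because $\vartheta=\int s^2\diff\mu_x/(2h)$.

Let $-\varkappa$ be a supergradient of $\log F$ at $0$. Then $F(t)\le e^{-\varkappa t}$ for all real $t$. Integrating over $t>0$ gives $\varkappa\le1/h_\gamma$, which proves the first part of (ii). For $t\le h$ take $S=\{s(x,\cdot)>-2t\}$. Then $\gamma_S(S_x)\ge c$ and $\gamma_S(s\le t)\le3t/h_\gamma$. Therefore $\mu_S(S_x)\ge c$ and $\mu_S(s\le t)\lesssim(t/h)^{1/2}$, which proves the second part.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hubs}]
We start with two observations. First, if the ball of radius $r$ around $x$ has $\gamma$-measure at least $\delta^{1/8}$, then
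\begin{equation}\label{eq:hball}
h(x)\lesssim\delta^{1/2}+r^2/D .
\end{equation}
Indeed, suppose $h(x)>\delta^{1/2}$. Then $\gamma(S_x)\lesssim\mu(S_x)^{1/2}\le\delta^{1/4}$. Since $u>0$, the ball lies in $\{s(x,\cdot)>-r^2/2\}$. Lemma~\ref{lem:sections}(ii) gives $\delta^{1/8}\lesssim\delta^{1/4}e^{Cr^2/h}$, and \eqref{eq:hball} follows. Second, if $\mathcal A$ has diameter at most $r$, then $s\ge r^2$ on pairs of points of $\mathcal A\cap\{u>r^2\}$. By \eqref{eq:marg},
\begin{equation}\label{eq:uball}
\mu(\mathcal A\cap\{u>r^2\})\le\delta/r^2 .
\end{equation}

\emph{Part (i).} Use $\mu(S_x)\le1$, Lemma~\ref{lem:sections}(i), and \eqref{eq:hball} with $r=|x|+C$.

\emph{Part (ii).} By Chernoff's bound, outside a set of $\gamma$-measure $2e^{-n}$ we have
\[
\sum_{k\le n}k^\alpha x_k^2\le Cn,\qquad\sum_{k>n}x_k^2\le Cn^{1-\alpha}.
\]
The first condition defines an ellipsoid in $\reals^n$ that contains the ball of radius $(Cn^{1-\alpha})^{1/2}$. By comparison of volumes, it is covered by $3^n\prod_{k\le n}(n/k)^{\alpha/2}\le e^{Cn}$ such balls. Take $n=\lceil c'D\rceil$ with $c'$ small. Up to a set of measure $O(\delta^c)$, the space is then partitioned into at most $\delta^{-1/16}$ cells of diameter at most $r\asymp\sqrt{D\tau}$.

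The cells of $\gamma$-measure below $\delta^{1/8}$ have total measure at most $\delta^{1/16}$. On the other cells, \eqref{eq:hball} gives $h\lesssim\tau$. Summing \eqref{eq:uball} over the cells gives the bound on $u$.

\emph{Part (iii).} Choose $t\asymp\kappa\tau$ so that $h(x)\le\kappa\tau$ implies $2h_\gamma(x)\le t$. For every $x$ define the probability measure
\[
Q_x(\mathrm dy)=Z_x^{-1}e^{s(x,y)/t}\gamma(\mathrm dy).
\]
It is well defined because $\varphi$ has an affine minorant. Let $m(x)$ and $\mathsf C(x)$ be the mean and covariance of $y_J=(y_k)_{k\in J}$ under $Q_x$.

Suppose that $h(x)\le\kappa\tau$. Then $Z_x\ge\gamma(S_x)\gtrsim\mu(S_x)^2\ge\delta^2$. Using the moment bounds of Lemma~\ref{lem:sections}(i), we get
\[
\KL(Q_x|\gamma)=\int\frac st\diff Q_x-\log Z_x\le\int\frac st\,e^{s/t}\diff\gamma_x+2D+C\le3D .
\]
Relative entropy decreases when we pass to $y_J$. It decreases again when we replace the law of $y_J$ by the Gaussian law with the same mean and covariance. If $\nu_i$ are the eigenvalues of $\Sigma_J^{-1}\mathsf C(x)$, this gives
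\[
|\Sigma_J^{-1/2}m(x)|^2+\sum_i(\nu_i-1-\log\nu_i)\le6D .
\]
All terms are non-negative. Hence $|m(x)|^2\lesssim D\tau$ and $\det\mathsf C(x)\ge(c\tau)^{|J|}$.

Now freeze the coordinates of $x$ outside $J$. The map $x_J\mapsto m(x)$ is the gradient of the smooth, strictly convex function $t\log\int e^{(\langle x,y\rangle-\varphi(y))/t}\diff\gamma(y)$. It is therefore injective, with Jacobian matrix $\mathsf C(x)/t$. It sends the slice of $\{h\le\kappa\tau\}$ into a ball of radius $C\sqrt{D\tau}$ in $\reals^{J}$, whose volume is at most $(C\tau)^{|J|/2}$. On that slice its Jacobian determinant is at least $(c/\kappa)^{|J|}$.

The slice thus has Lebesgue measure at most $(C\kappa\sqrt\tau)^{|J|}$. The density of $x_J$ under $\gamma$ is at most $(C/\sqrt\tau)^{|J|}$. Fubini's theorem gives $\gamma(h\le\kappa\tau)\le(C\kappa)^{|J|}$, and the bound for $\mu$ follows.
\end{proof}

Parts (i) and (ii), Lemma~\ref{lem:pot} and Lemma~\ref{lem:sections}(i) imply that, for every finite $p$,
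\begin{equation}\label{eq:moments}
\|h\|_p+\|\vartheta\|_p+\|s\|_p\lesssim\tau,\qquad\|u\|_p\lesssim D\tau .
\end{equation}
On the support of $\pi$ we have $|z|^2\le2u(x)+2u(y)$, so $\E|z|^2\to0$. Bounded Lipschitz functions are dense in $L^2(\mu)$ and $P$ is a contraction. Hence $P\to I$ strongly as $\delta\to0$.

\subsection{Equivalence of ensembles}

\begin{proof}[Proof of Theorem~\ref{thm:ens}]
Put $q_t(x)=\frac12\sum_k(1-\rho_k)x_k^2$, with the correlations $\rho_k$ of $R_t$. A direct computation gives
\begin{equation}\label{eq:mehler}
\log\frac{\mathrm dR_t}{\mathrm d\gamma\otimes\gamma}=\mathcal I(t)+\frac{q_t(x)+q_t(y)-\frac12|z|^2}t .
\end{equation}
Under $R_t$, both $2q_t(x)$ and $\frac12|z|^2$ have mean
\[
\mathcal C(t)=\sum_k(1-\rho_k)\sigma_k^2=t\sum_k\frac{\rho_k}{1+\rho_k}.
\]
Each term $(1-\rho_k)\sigma_k^2$ is at most $\min(t,\sigma_k^2)$. For $t\asymp\tau$ it follows that $\mathcal C(t)\lesssim D\tau$, and that both variables have standard deviation $O(\sqrt D\,\tau)$.

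\emph{Step 1: the mean of the potential.} We claim that
\begin{equation}\label{eq:meanu}
2\int u\diff\mu\le\mathcal C(\tau)+o(D\tau).
\end{equation}
Fix $\eta\in(0,1)$ and let $t=(1+\eta)\tau$. Since $\mathcal C(t)/t$ is decreasing, $\mathcal C(t)\le(1+\eta)\mathcal C(\tau)$. In passing from $\tau$ to $t$, each term of $\mathcal I$ with $\sigma_k^2\ge\tau$ decreases by at least $c\eta$. There are at least $cD$ such terms. Hence $\mathcal I(t)\le(1-3\eta')D$ for some $\eta'>0$ independent of $\delta$.

By \eqref{eq:mehler} and Chebyshev's inequality, $\mathrm dR_t/\mathrm d\gamma\otimes\gamma\le\delta^{2\eta'-1}$ and $V(x)+V(y)\le\eta'D$ on a set $\mathcal A$ with $R_t(\mathcal A)\to1$. By \eqref{eq:marg},
\[
\int_{\mathcal A}s_+\diff R_t\le\delta^{\eta'-1}\iint s_+\diff\mu\diff\mu=\delta^{\eta'} .
\]
So $s_+/(D\tau)\to0$ in $R_t$-probability. By \eqref{eq:moments}, $u/(D\tau)$ is bounded in every $L^p(\gamma)$, and $s_+\le u(x)+u(y)$. The convergence therefore holds in $L^2(R_t)$. Also $e^{-V(x)}-e^{-V(y)}\to0$ in $L^2(R_t)$. Consequently
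\begin{align*}
2\int u\diff\mu&=\int\big(u(x)+u(y)\big)e^{-V(x)}\diff R_t+o(D\tau)\\
&\le\int\big(\tfrac12|z|^2+s_+\big)e^{-V(x)}\diff R_t+o(D\tau)=\mathcal C(t)+o(D\tau).
\end{align*}
Letting $\eta\to0$ proves \eqref{eq:meanu}.

\emph{Step 2: relative entropy.} From now on $t=\tau$. Jensen's inequality gives $\E\log w\le\log(\E s/\delta)\le D$. We also have $\frac12\E|z|^2\le2\int u\diff\mu$ and $2\int q_\tau\diff\mu=\mathcal C(\tau)+O(\sqrt D\,\tau)$. By \eqref{eq:mehler} and \eqref{eq:meanu},
\[
0\le\KL(\pi|R_\tau)=\E\log w-2\int V\diff\mu-D+\frac{\frac12\E|z|^2-2\int q_\tau\diff\mu}\tau\le o(D).
\]

We draw two consequences. First, the inequality $\pi(\mathcal A)\log(1/R_\tau(\mathcal A))\le\KL(\pi|R_\tau)+\log2$ shows that events of $R_\tau$-probability $O(e^{-cD})$ have $\pi$-probability $o(1)$.

Second, write $\rho x=(\rho_kx_k)_k$. The law $R_\tau(\cdot|x)$ is Gaussian with mean $\rho x$ and variances $\tau\rho_k\le\tau$. Hence $|B(x)-\rho x|^2\le2\tau\KL(\pi(\cdot|x)|R_\tau(\cdot|x))$, and the chain rule gives $\int|B-\rho x|^2\diff\mu=o(D\tau)$. For a unit vector $e$ supported in $J$, Lemma~\ref{lem:sections} gives $|\langle B-T,e\rangle|=|\int(s/h)\langle b,e\rangle\diff\mu_x|\lesssim\sqrt\tau$. Therefore
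\begin{equation}\label{eq:Tclose}
\int|(T(x)-\rho x)_J|^2\diff\mu=o(D\tau).
\end{equation}

\emph{Step 3: the law of a row.} Let $\varsigma=\sum_{k\in J}\rho_k^2\asymp D$ and define
\[
U_1=\frac1{\tau\varsigma}\sum_{k\in J}(T_k(y)-x_k)(y_k-\rho_kx_k),\qquad
U_2=\frac1\varsigma\sum_{k\in J}\big(1+\beta_k(y)(y_k-\rho_kx_k)\big).
\]
The variables $|x_J|$, $|y_J|$ and $|T(y)-y|$ are $O(\sqrt{D\tau})$ in every $L^p(\pi)$. So $U_1$ and $U_2$ are bounded in every $L^p(\pi)$.

Replace $T_k(y)$ by $\rho_ky_k$ and $\beta_k(y)$ by $-y_k/\sigma_k^2$. By \eqref{eq:Tclose} and the boundedness of $\nabla V$, this changes $U_1$ and $U_2$ by $o(1)$ in $L^1(\pi)$. Under $R_\tau$, each modified variable is $\varsigma^{-1}$ times a sum of $|J|$ independent, uniformly subexponential terms, the $k$th having mean $\rho_k^2$. Any fixed deviation from $1$ thus has $R_\tau$-probability $O(e^{-cD})$. It follows that $U_1,U_2\to1$ in every $L^p(\pi)$.

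The measure $\mu(\mathrm dx)\mu_x(\mathrm dy)$ has density $h/s$ with respect to $\pi$. This density is bounded in $L^{3/2}(\pi)$ by Lemma~\ref{lem:sections}(i). Hence $\int(U_i-1)^2\diff\mu_x\to0$ in $\mu$-probability.

Apply \eqref{eq:ibp} in $y_k$ to $s_+^n(y_k-\rho_kx_k)$ and sum over $k\in J$. Since $\nabla_ys=x-T(y)$, we obtain
\[
n\int(s/\tau)^{n-1}U_1\diff\mu_x=\int(s/\tau)^nU_2\diff\mu_x,\qquad n\ge1 .
\]
The moments $M_n(x)=\int(s/\tau)^n\diff\mu_x\lesssim(h/\tau)^n$ are bounded in probability. By the Cauchy--Schwarz inequality, $M_n-nM_{n-1}\to0$ in probability, so $M_n\to n!$. Finally $h/\tau=M_1$ and $\vartheta/\tau=M_2/(2M_1)$, and \eqref{eq:moments} upgrades their convergence to $L^p(\mu)$.
\end{proof}

\subsection{Compactness}

Let $\Lambda=\diag(\Lambda_k)$ with $\Lambda_k=\sigma_k^2\log(k+2)$, and define
\[
\|F\|_\Lambda=\int\big(|F|+|\Lambda^{1/2}\nabla F|\big)\diff\mu,\qquad |x|_*=|\Lambda\Sigma^{-1}x|\ge|x| .
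\]
The operator $\Lambda$ has finite trace. The norm $|\cdot|_*$ has Gaussian tails under $\gamma$, and its balls are compact in $H$. Applying (T2) to $Fe^{-V}$ gives
\begin{equation}\label{eq:ledoux}
\int|F|\Theta\diff\mu\lesssim\|F\|_\Lambda\qquad\text{whenever }\int e^{\Theta^2}\diff\gamma\le2 .
\end{equation}

The set $\{F\in C^1(H):\|F\|_\Lambda\le1\}$ is relatively compact in $L^1(\mu)$. To see this, apply the $L^1$ Poincar\'e inequality in the coordinates beyond $m$. It shows that $Fe^{-V}$ is within $C(\log m)^{-1/2}$, in $L^1(\gamma)$, of its conditional expectation given $x_1,\dots,x_m$. These conditional expectations are bounded in the Gaussian space $W^{1,1}$ on $\reals^m$. They are relatively compact in $L^1$ by Rellich's theorem, the tails being controlled by (T2).

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Write $g=g_\delta$ and $\Gamma=\Gamma_\pm(g)$. Constants may depend on the assumed bound for $\tau^{-1}\int\Gamma\diff\mu$.

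\emph{Step 1: smoothing.} Define
\[
\tilde g(x)=\frac{\int s_+^2\,g(y)\diff\mu(y)}{\int s_+^2\diff\mu(y)},\qquad\text{so that}\qquad
\nabla\tilde g(x)=\frac1\vartheta\int\frac sh\,\big(g(y)-\tilde g(x)\big)\,b\diff\mu_x .
\]
Apply the Cauchy--Schwarz inequality with the weight $\min(s/h,1)$, followed by Lemma~\ref{lem:sections}(i) and (iii). This gives, pointwise,
\begin{equation}\label{eq:smooth}
|\tilde g\pm g|^2+|Pg\pm g|^2\lesssim\Gamma,\qquad
|\Lambda^{1/2}\nabla\tilde g|^2\lesssim\frac{\Gamma M}h,\qquad
M:=\frac1h\int|\Lambda^{1/2}b|^2\diff\mu_x .
\end{equation}
The function $M$ is a divergence. Indeed, since $\int b\diff\mu_x=0$,
\begin{equation}\label{eq:div}
\partial_kB_k=\frac1\delta\int_{S_x}y_kb_k\diff\mu(y)=\frac1h\int b_k^2\diff\mu_x,\qquad\text{so}\qquad M=\sum_k\Lambda_k\partial_kB_k .
\end{equation}

Lemma~\ref{lem:sections} and the bound $\|g\|_{L^2(\mu_x)}^2\le h/\delta$ also give the crude estimates
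\[
M\lesssim1/h,\qquad|\tilde g|\lesssim(h/\delta)^{1/2},\qquad|\nabla\tilde g|\lesssim1/\delta,\qquad|B-T|\lesssim1 .
\]
In particular $|B(x)-x|\lesssim1+\sqrt{u(x)}$. By Proposition~\ref{prop:hubs}(iii), fix $\kappa>0$ with $\mu(h\le\kappa\tau)\lesssim\delta^4$. Since $h\ge\delta$,
\begin{equation}\label{eq:hubpart}
\int_{h\le\kappa\tau}|\tilde g|\,|\Lambda^{1/2}\nabla\tilde g|\diff\mu\lesssim\delta^{-1}\int_{h\le\kappa\tau}\Gamma^{1/2}\diff\mu\lesssim1 .
\end{equation}

\emph{Step 2: a self-bounding inequality.} By Lemma~\ref{lem:pot}, $\sqrt u$ is $C^1$ and $1$-Lipschitz. For $r\ge1$ we may therefore choose a $C^1$ function $0\le\chi_r\le1$ with $|\nabla\chi_r|\lesssim1$ that equals $1$ on $\{u\le r^2\}$ and vanishes on $\{u\ge4r^2\}$. Put $F=\chi_r^2\tilde g^2$. The crude estimates show that $\|F\|_\Lambda$ is finite. By \eqref{eq:smooth} and \eqref{eq:hubpart},
\[
\|F\|_\Lambda\lesssim1+\Big(\frac1\tau\int\Gamma\diff\mu\Big)^{1/2}\Big(\int FM\diff\mu\Big)^{1/2}\lesssim1+\Big(\int FM\diff\mu\Big)^{1/2}.
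\]
On the other hand, \eqref{eq:div} and \eqref{eq:ibp} give
\[
\int FM\diff\mu=\tr\Lambda\int F\diff\mu-\int\big\langle\Lambda\nabla F+F\Lambda\beta,\,B-x\big\rangle\diff\mu .
\]
Here $|\Lambda\beta|\lesssim1+|x|_*$, and $|B-x|\lesssim r$ on the support of $F$. By \eqref{eq:ledoux} with $\Theta=c|x|_*$, the right-hand side is $O(r\|F\|_\Lambda)$. Thus $\|F\|_\Lambda\lesssim1+(r\|F\|_\Lambda)^{1/2}$, that is,
\begin{equation}\label{eq:selfbound}
\|\chi_r^2\tilde g^2\|_\Lambda\lesssim r .
\end{equation}

Take $r=1$. The function $\chi_1^2\tilde g|\tilde g|$ obeys the same bound, so it lies in a compact subset of $L^1(\mu)$. Taking signed square roots, $\chi_1\tilde g$ lies in a compact subset of $L^2(\mu)$. By \eqref{eq:smooth}, it remains to show that $\int_{u>1}\tilde g^2\diff\mu\to0$.

\emph{Step 3: points with a large potential.} Fix $\eta>0$ and take $r=\eta\sqrt D$. By Proposition~\ref{prop:hubs}(ii), the function $\Theta=c\sqrt D\,\one_{u>1}$ is admissible in \eqref{eq:ledoux}. With \eqref{eq:selfbound} we obtain
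\[
\int_{1<u\le r^2}\tilde g^2\diff\mu\lesssim r/\sqrt D=\eta .
\]

Let $\mathcal U=\{u>r^2\}$ and $\mathcal B=\{|x|_*\le C\sqrt D\}$, with $C$ so large that $\int_{\mathcal B^c}\vartheta\diff\mu\le\delta^2$. By compactness and scaling, $\mathcal B$ is covered by $C_\eta$ sets of diameter $r$, where $C_\eta$ does not depend on $\delta$. So \eqref{eq:uball} gives $\mu(\mathcal U\cap\mathcal B)\le C_\eta\delta/(\eta^2D)$. On $\mathcal B$ we have $\vartheta\lesssim1$ by Proposition~\ref{prop:hubs}(i). Since $|Pg|^2\le\int w^2\diff\mu(y)=2\vartheta/\delta$,
\[
\int_{\mathcal U}|Pg|^2\diff\mu\le\frac2\delta\int_{\mathcal U}\vartheta\diff\mu\to0 .
\]
By \eqref{eq:smooth}, $\|\tilde g-Pg\|_2\to0$. Hence $\limsup\int_{u>1}\tilde g^2\diff\mu\lesssim\eta$. As $\eta$ is arbitrary, compactness follows.

\emph{Step 4: the inequality \eqref{eq:signless}.} If it failed, there would be a sequence with $\|g_\delta\|_2=1$ and $\int\Gamma_+(g_\delta)\diff\mu=O(\tau)$. A subsequence converges to some $g$ of norm one. By \eqref{eq:smooth}, $Pg_\delta+g_\delta\to0$. Since $P\to I$ strongly, $2g=0$, a contradiction.
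\end{proof}

\subsection{Single coordinates}

Put $G_k=u_k(x)+u_k(y)$. Then $b_k=z_k+u_k(x)$ and $\partial_{y_k}s=u_k(y)-z_k=G_k-b_k$. Apply \eqref{eq:ibp} in $y_k$, first to $s_+$ and then to $s_+^{n+2}\Psi(x,y)$ with $n\ge0$. Using $\int b_k\diff\mu_x=0$, we obtain
\begin{align}
\frac1\delta\int_{S_x}G_k\diff\mu(y)&=-\E_x\beta_k(y),\label{eq:stein1}\\
(n+2)\,\E_x\big[s^n(z_k-u_k(y))\Psi\big]&=\E_x\big[s^{n+1}\partial^\mu_{y_k}\Psi\big].\label{eq:stein2}
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:coord}]
It is enough to treat exponents $p$ for which $p/2$ is an odd integer. Let $Z=\|(\sum_j\omega_jz_j^2)^{1/2}\|_p$, which is finite. Let $C_0$ be a large constant, chosen below. If $\sigma_k^2<C_0\tau$, then $\|z_k\|_p\le2\|x_k\|_p\lesssim\sqrt\tau$. Suppose from now on that $\sigma_k^2\ge C_0\tau$, and abbreviate
\[
\sigma=\sigma_k,\qquad U=\|u_k\|_p,\qquad f=u_k^{p-1},\qquad\Xi=G_k\,(f(x)+f(y))\ge0,\qquad Y=\E[\Xi/s].
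\]

\emph{Step 1: an energy estimate.} Multiply \eqref{eq:stein1} by $2f(x)$ and integrate. By symmetry,
\begin{equation}\label{eq:Y}
Y=-2\E[\beta_k(y)f(x)]=-\E\big[\beta_k(x)(f(x)+f(y))\big]+\E\big[(\beta_k(x)-\beta_k(y))f(x)\big].
\end{equation}
We have $(f(x)+f(y))^2\lesssim\Xi\,(|u_k(x)|+|u_k(y)|)^{p-2}$. By H\"older's inequality and \eqref{eq:moments}, the first term on the right of \eqref{eq:Y} is at most
\[
C\big(Y\tau\sigma^{-2}U^{p-2}\big)^{1/2}\le\tfrac14Y+C\tau\sigma^{-2}U^{p-2}.
\]
By Assumption~\ref{as:V}, the second term is $\sigma^{-2}\E[z_kf(x)]+O(ZU^{p-1})$. Use \eqref{eq:stein2} with $n=0$ and $\Psi=f(x)$, and write $u_k(y)=G_k-u_k(x)$. This gives
\[
\E[z_kf(x)]=\tfrac12\E\,\Xi-U^p+O(\tau\sigma^{-1}U^{p-1}).
\]
Next, $\E\,\Xi\le\sigma^2Y+\E[\Xi\one_{s>\sigma^2}]$. By symmetry, Markov's inequality given $x$, and Proposition~\ref{prop:hubs}(ii),
\[
\E[\Xi\one_{s>\sigma^2}]\lesssim\int|u_k|^p\min(1,\vartheta/\sigma^2)\diff\mu\lesssim U^p/C_0+\delta^c .
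\]
Choose $C_0$ so that the left-hand side is at most $U^p+O(\delta^c)$. Inserting these bounds in \eqref{eq:Y}, we find
\begin{equation}\label{eq:energy}
Y+\sigma^{-2}U^p\lesssim\tau\sigma^{-2}U^{p-2}+(\tau\sigma^{-3}+Z)U^{p-1}+\sigma^{-2}\delta^c .
\end{equation}

\emph{Step 2: the gap at $-1$.} Let $g=u_k^{p/2}$. As $p/2$ is odd, the Cauchy--Schwarz inequality for $\int_{-u_k(y)}^{u_k(x)}t^{p/2-1}\diff t$ gives $(g(x)+g(y))^2\lesssim\Xi$. Where $h\lesssim\tau$, we therefore have $\Gamma_+(g)\lesssim\int\Xi\diff\mu_x\lesssim\tau\E_x[\Xi/s]$. The remaining points contribute $O(\delta^c)$ to $\int\Gamma_+(g)\diff\mu$. With $\eta=\eta_\delta$, inequality \eqref{eq:signless} thus yields
\[
\eta^{-1}U^p\lesssim Y+\delta^c/\tau .
\]
If $U\ge\tau$, the terms containing $\delta^c$ are absorbed by $\tau\sigma^{-2}U^{p-2}$. Combining with \eqref{eq:energy} then gives
\[
(\eta^{-1}+\sigma^{-2})U^2\lesssim\tau\sigma^{-2}+(\tau\sigma^{-3}+Z)U .
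\]
Whether or not $U\ge\tau$, we conclude that
\begin{equation}\label{eq:U}
U\lesssim\sqrt\tau\,\min(1,\sqrt\eta/\sigma)+\tau/\sigma+\eta Z .
\end{equation}

\emph{Step 3: closing the estimates.} Identity \eqref{eq:stein2} with $n=0$ and $\Psi=z_k^{p-1}$ gives
\[
\|z_k\|_p^p\lesssim(U+\tau/\sigma)\|z_k\|_p^{p-1}+\tau\|z_k\|_p^{p-2}.
\]
Since $\tau/\sigma\lesssim\sqrt\tau$, it follows that $\|z_k\|_p\lesssim\sqrt\tau+\eta Z$. This bound now holds for all $k$. Hence $Z^2\le\sum_k\omega_k\|z_k\|_p^2\lesssim\tau+\eta^2Z^2$. As $\eta\to0$, we get $Z\lesssim\sqrt\tau$, which proves the first claim. For fixed $k$, \eqref{eq:U} then gives $U=o(\sqrt\tau)$.

Finally, \eqref{eq:energy} with $p=2$ gives $\E[G_k^2/s]\lesssim_k\tau$. By \eqref{eq:stein2} with $n=0$ and $\Psi=1$,
\[
\partial_k\vartheta=\E_xb_k=\E_xG_k+\tfrac12\E_x[s\beta_k(y)] .
\]
The last term has $L^2$ norm $O(\tau/\sigma_k)$. Where $\vartheta\lesssim\tau$, we have $(\E_xG_k)^2\le2\vartheta\,\E_x[G_k^2/s]\lesssim\tau\E_x[G_k^2/s]$. The remaining points contribute $O(\delta^c)$. Hence $\|\partial_k\vartheta\|_2\lesssim_k\tau$.
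\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Put $\zeta=(z_1,\dots,z_m)/\sqrt\tau$ and $t=s/\tau$. For a monomial $\Psi$, identity \eqref{eq:stein2} and Proposition~\ref{prop:coord} give
\[
\E[t^n\zeta_k\Psi(\zeta)]=\frac1{n+2}\E[t^{n+1}\partial_k\Psi(\zeta)]+o(1).
\]
Iterate this relation. A monomial of odd degree has expectation $o(1)$. For a monomial of degree $2j$, we obtain its standard Gaussian moment multiplied by $\E t^j/(j+1)!$, up to $o(1)$. By Theorem~\ref{thm:ens} and \eqref{eq:moments}, $\E t^j=\int(M_{j+1}/M_1)\diff\mu\to(j+1)!$. The method of moments concludes the proof.
\end{proof}

\subsection{The limiting operator}

We first record a standard description of the domain of $\EC$. Let $C_b^1$ be the space of bounded $C^1$ functions on $H$ with bounded gradient. Suppose that $g\in L^2(\mu)$ satisfies
\begin{equation}\label{eq:weak}
\Big|\int g\sum_{k\le m}\partial_k^\mu F_k\diff\mu\Big|\le A\Big(\sum_{k\le m}\|F_k\|_2^2\Big)^{1/2}\qquad\text{for all $m$ and all }F_k\in C_b^1 .
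\end{equation}
Then $g$ is in the domain of $\EC$ and $\EC(g)\le A^2$.

Indeed, by the Riesz theorem $g$ has a weak gradient of $L^2$ norm at most $A$. After truncating and multiplying by a radial cut-off, we may assume that $g$ is bounded and supported in a ball of radius $r$. Its $\gamma$-conditional expectations $g_n$ given $x_1,\dots,x_n$ converge to $g$ in $L^2(\gamma)$, and so do their gradients. The function $g_n$ vanishes unless $|(x_1,\dots,x_n)|\le r$, and $V$ is Lipschitz. By independence of the coordinates under $\gamma$, the integral $\int_{|x|>r'}(g_n^2+|\nabla g_n|^2)\diff\mu$ tends to zero as $r'\to\infty$, uniformly in $n$. The convergence therefore also holds in $L^2(\mu)$. It remains to mollify $g_n$ in $\reals^n$.

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
The quadratic form of $\frac2\tau(I-P)$ is $\EC_\delta(g)=\tau^{-1}\E(g(x)-g(y))^2$. Let $F$ be bounded and apply \eqref{eq:stein2} with $n=0$ and $\Psi=z_lF(x)$. By Proposition~\ref{prop:coord} and Theorem~\ref{thm:ens},
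\begin{equation}\label{eq:cov}
\frac1\tau\E[z_kz_lF(x)]=\one_{k=l}\int\frac\vartheta\tau F\diff\mu+o(1)\to\one_{k=l}\int F\diff\mu .
\end{equation}

\emph{Upper bound.} For cylindrical $f$, Taylor's formula, \eqref{eq:cov} and the bound $\|z_k\|_4\lesssim\sqrt\tau$ give $\EC_\delta(f)\to\EC(f)$.

\emph{Lower bound.} Let $g_\delta\to g$ in $L^2(\mu)$ and let $F_1,\dots,F_m\in C_b^1$. The function $\partial_{x_k}^\mu(s_+^2F_k(x))/(2\delta)$ integrates to zero in $x$, and to $\partial_k^\mu(\vartheta F_k)$ in $y$. Therefore
\[
\frac1\tau\int g_\delta\sum_k\partial_k^\mu(\vartheta F_k)\diff\mu
=\frac1\tau\E\Big[\big(g_\delta(x)-g_\delta(y)\big)\sum_k\Big(b_kF_k(x)+\frac s2\,\partial_k^\mu F_k(x)\Big)\Big].
\]
We know that $\vartheta/\tau\to1$ in every $L^p(\mu)$ and that $\partial_k\vartheta/\tau$ is bounded in $L^2(\mu)$. So $\partial_k\vartheta/\tau\to0$ weakly, and the left-hand side tends to $\int g\sum_k\partial_k^\mu F_k\diff\mu$.

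On the right, $b_k=z_k+o(\sqrt\tau)$ in $L^2(\pi)$. By the Cauchy--Schwarz inequality and \eqref{eq:cov}, the right-hand side is at most $\EC_\delta(g_\delta)^{1/2}\big((\sum_k\|F_k\|_2^2)^{1/2}+o(1)\big)$. Criterion \eqref{eq:weak} gives $\EC(g)\le\liminf\EC_\delta(g_\delta)$.

\emph{Spectra.} Let $f_n$ be cylindrical with $\|f_n\|_2^2+\EC(f_n)\le1$. Choose $\delta_n\to0$ with $\EC_{\delta_n}(f_n)\le2$. By Proposition~\ref{prop:comp} the sequence is relatively compact, so $L$ has compact resolvent. A function with zero gradient does not depend on any finite set of coordinates. It is constant by the zero--one law, so $\lambda_1>0$.

The upper bound and the min--max principle give $\limsup\frac2\tau(1-p_j)\le\lambda_j$. By Proposition~\ref{prop:comp}, along subsequences $\psi_0,\dots,\psi_j$ converge to an orthonormal family. The lower bound on its span gives $\liminf\frac2\tau(1-p_j)\ge\lambda_j$. The $i$th limit function has energy at most $\lambda_i$, so by induction it is an eigenfunction of $L$ with eigenvalue $\lambda_i$. Finally, \eqref{eq:signless} gives $\|g\|_2^2\le2\eta_\delta\tau^{-1}\langle g,(I+P)g\rangle$, which is the last claim.
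\end{proof}

\subsection{From the continuous plan to the sample}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\eps/N$, $\ell=\log N$ and $e=\ell/\sqrt\eps$. Then $D\asymp\ell$, $\tau\asymp\ell^{-\alpha}$ and $e=o(\tau^6\ell^{-3})$. ``With high probability'' means with probability tending to one. Write $s_{ij}=s(X_i,X_j)$. Let $\Wb$ have zero diagonal and off-diagonal entries $\Wb_{ij}=[s_{ij}]_+/\eps=w(X_i,X_j)/N$.

\emph{Step 1: rows of $\Wb$.} By Proposition~\ref{prop:hubs}(iii), there are constants $C,\kappa>0$ such that
\[
\Omega=\{x:|x|^2\le C\ell,\ h(x)\ge\kappa\tau\}\qquad\text{satisfies}\qquad\mu(\Omega^c)\le N^{-3}.
\]
With high probability the whole sample lies in $\Omega$. For $x,y\in\Omega$ we have
\[
s(x,y)\lesssim\ell,\qquad\int w(x,\cdot)^2\diff\mu=\frac{2\vartheta(x)}\delta\lesssim\frac1\delta,\qquad\mu\big(s(x,\cdot)>-3\tau^3\big)\lesssim\frac\delta\tau .
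\]
The last bound uses Lemma~\ref{lem:sections}(ii). Condition on $X_i$ and apply Bernstein's inequality to the terms with $X_j\in\Omega$. By the Cauchy--Schwarz inequality, omitting $\Omega^c$ changes the means below by $O(N^{-1/2})$. With high probability, for all $i$,
\begin{equation}\label{eq:rows}
\Big|\sum_j\Wb_{ij}-1\Big|\lesssim e,\qquad
\Big|\eps\sum_j\Wb_{ij}^2-2\vartheta(X_i)\Big|\lesssim\ell e,\qquad
\#\{j\ne i:s_{ij}>-3\tau^3\}\lesssim\frac\eps\tau .
\end{equation}

\emph{Step 2: spectrum of $\Wb$.} Fix $m\ge0$. As in \citet{koltchinskii}, we split off a finite-rank part of the kernel. Use the versions $\psi_j=P\psi_j/p_j$, which satisfy $\psi_j^2\lesssim\vartheta/\delta$, and let $\hat\psi_j=N^{-1/2}(\psi_j(X_i))_{i\le N}$. By Chebyshev's inequality, the Gram matrix of $\hat\psi_0,\dots,\hat\psi_m$ is $I+O_{\mathbb P}(\eps^{-1/2})$. The expectation of $|\Wb\hat\psi_j-p_j\hat\psi_j|^2$ is at most
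\[
\frac1N\iint w(x,y)^2\psi_j(y)^2\diff\mu\diff\mu+\frac1{N^2}=\frac2\eps\int\vartheta\psi_j^2\diff\mu+\frac1{N^2}\lesssim\frac1\eps .
\]

Consider the remainder $r=(w-\sum_{j\le m}p_j\psi_j\otimes\psi_j)\one_{\Omega\times\Omega}$. By Theorem~\ref{thm:pop}, including its last claim, the operator norm of $r$ is at most $p_{m+1}$ for large $N$. Moreover $|r|\lesssim\ell/\delta$ and $\int r(x,\cdot)^2\diff\mu\lesssim1/\delta$. Let $\hat r$ have zero diagonal and off-diagonal entries $r(X_i,X_j)/N$. We claim that, with high probability,
\begin{equation}\label{eq:remainder}
\|\hat r\|\le p_{m+1}+Ce .
\end{equation}

Fix a set $\mathcal S$ of $n=\lfloor N/2\rfloor$ indices. Apply (T3) to the vectors $r(X_i,\cdot)\in L^2(\mu)$, $i\in\mathcal S$. With probability $1-O(N^{-10})$, their Gram matrix divided by $n$ has norm at most $p_{m+1}^2+Ce$.

Given $(X_i)_{i\in\mathcal S}$, that matrix is the second moment of the independent vectors $Y_j=n^{-1/2}(r(X_i,X_j))_{i\in\mathcal S}$, $j\notin\mathcal S$. Bernstein's inequality given $X_j$ shows that all $|Y_j|^2$ are at most $C/\delta$, with probability $1-O(N^{-10})$. Apply (T3) again, to the vectors $Y_j\one\{|Y_j|^2\le C/\delta\}$, whose second moment is no larger. With probability $1-O(N^{-10})$, the block $\hat r_{\mathcal S\times\mathcal S^c}$ has norm at most $\frac12(p_{m+1}+Ce)$.

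Now choose $\mathcal S$ uniformly at random. Each pair of indices is separated with the same probability, which is at least $\frac12$. Hence $\|\hat r\|$ is at most twice the average of $\|\hat r_{\mathcal S\times\mathcal S^c}\|$ over $\mathcal S$. These norms never exceed $N$, so Markov's inequality for their excess proves \eqref{eq:remainder}.

When the sample lies in $\Omega$, the matrix $\Wb-\sum_{j\le m}p_j\hat\psi_j\hat\psi_j^\top-\hat r$ is diagonal with entries $O(1/\eps)$. Altogether, $\Wb$ is within $O_{\mathbb P}(e)$ in operator norm of a symmetric matrix $W'$ with two properties. The orthonormalised $\hat\psi_j$ are eigenvectors of $W'$ with eigenvalues $p_j$, and $W'$ has norm at most $p_{m+1}$ on their orthogonal complement. Taking $m=0$ and using \eqref{eq:rows} and $\lambda_1>0$, we find that with high probability
\begin{equation}\label{eq:discgap}
\diag(\Wb\one)+\Wb\succeq c\tau I .
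\end{equation}

\emph{Step 3: the exact potential.} Work on the event where the sample lies in $\Omega$, where \eqref{eq:rows}, \eqref{eq:discgap} and the bound on $E$ hold, and where no $s_{ij}$ vanishes. For $\|v\|_\infty\le\tau^3$ and $i\ne j$, put
\[
\Delta_{ij}=v_i+v_j-E_{ij},\qquad A_{ij}=\int_0^1\one\{s_{ij}+t\Delta_{ij}>0\}\diff t,\qquad A_{ii}=0 .
\]
Then $|\Delta_{ij}|\le3\tau^3$ and $[s_{ij}+\Delta_{ij}]_+=[s_{ij}]_++A_{ij}\Delta_{ij}$. The matrix $A$ is symmetric and continuous in $v$. Let $d=A\one$ and $\mathsf Q=\diag(d)+A$. The equations $\sum_{j\ne i}[s_{ij}+\Delta_{ij}]_+=\eps$ read
\[
\mathsf Qv=\mathsf r,\qquad\mathsf r_i=\eps\Big(1-\sum_j\Wb_{ij}\Big)+\sum_jA_{ij}E_{ij}.
\]
By \eqref{eq:rows}, $d_i\lesssim\eps/\tau$ and $\|\mathsf r\|_\infty=o(\eps\tau^6\ell^{-3})$, uniformly in $v$.

Since $s_{ij}\lesssim\ell$, we have $A_{ij}\ge\frac c\ell[s_{ij}-3\tau^3]_+\ge\frac c\ell\big(\eps\Wb_{ij}-3\tau^3\one_{s_{ij}>0}\big)$. By \eqref{eq:rows} and \eqref{eq:discgap}, for all $f\in\reals^N$,
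\[
\langle f,\mathsf Qf\rangle=\frac12\sum_{i,j}A_{ij}(f_i+f_j)^2\gtrsim\frac{\eps\tau}\ell|f|^2 .
\]
In particular $d_i\gtrsim\eps\tau/\ell$. The stochastic matrix $\Pi=\diag(d)^{-1}A$ is self-adjoint for the weights $d$, and its spectrum lies in $[-1+c\tau^2/\ell,1]$. Comparing the weighted Euclidean norm with the maximum norm gives
\[
\Big\|\Big(\frac{I-\Pi}2\Big)^j\Big\|_{\infty\to\infty}\le\min\big\{1,\,N(1-c\tau^2/\ell)^j\big\}.
\]
Summing over $j\ge0$ shows that $\|(I+\Pi)^{-1}\|_{\infty\to\infty}\lesssim\ell^2/\tau^2$. Hence $\|\mathsf Q^{-1}\|_{\infty\to\infty}\lesssim\ell^3/(\eps\tau^3)$ and $\|\mathsf Q^{-1}\mathsf r\|_\infty=o(\tau^3)$.

The continuous map $v\mapsto\mathsf Q^{-1}\mathsf r$ thus sends the cube $\|v\|_\infty\le\tau^3$ into itself. By Brouwer's theorem it has a fixed point. At this point the matrix with off-diagonal entries $[s_{ij}+\Delta_{ij}]_+/\eps$ lies in $\mathcal K^\circ$. It has the optimal form for the cost \eqref{eq:cost}, with potential $u(X_i)+\xi_i+v_i$. Therefore
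\begin{equation}\label{eq:exact}
W_{ij}=\frac{[s_{ij}+\Delta_{ij}]_+}\eps,\qquad|\Delta_{ij}|\le3\tau^3\qquad(i\ne j).
\end{equation}

\emph{Step 4: conclusion.} Part (a) follows from \eqref{eq:exact} and \eqref{eq:rows}.

For (b), condition on $X_i=x$. The number of $j\ne i$ with $s_{ij}>0$ is binomial with mean $(N-1)\delta/h(x)$, and the corresponding points are independent with law $\mu_x$. Since $\eps/\tau\to\infty$, Theorem~\ref{thm:ens} and Chebyshev's inequality give
\[
\frac\tau\eps\sum_{j\ne i:\,s_{ij}>0}(s_{ij}/\tau)^n\to n!\qquad\text{for every }n\ge0 .
\]
By Lemma~\ref{lem:sections}(ii), only $o_{\mathbb P}(\eps/\tau)$ indices satisfy $|s_{ij}|\le3\tau^3$. So \eqref{eq:exact} allows us to replace $s_{ij}$ by $\eps W_{ij}$ in this limit. The method of moments gives the claim for general $\phi$. The choices $\phi=1$ and $\phi(t)=t\log t$ give the degree and the perplexity, because $\int_0^\infty te^{-t}\log t\diff t=1-\gamma_E$.

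By \eqref{eq:exact} and \eqref{eq:rows}, $\eps\sum_jW_{ij}^2=2\vartheta(X_i)+o(\tau)$ uniformly in $i$. Since $\vartheta/\tau\to1$ in $L^1(\mu)$, it follows that $\eps\|W\|_F^2/(2N\tau)\to1$. Thus $L_N=(1+o_{\mathbb P}(1))\frac2\tau(I-W)$.

For (c) and (d), choose $m$ beyond the indices of interest, with $\lambda_m<\lambda_{m+1}$. By \eqref{eq:exact} and \eqref{eq:rows}, the absolute row sums of the symmetric matrix $W-\Wb$ are $O(\tau^2)$. Hence $\|W-W'\|=o_{\mathbb P}(\tau)$. Weyl's inequality and Theorem~\ref{thm:pop} now give (c).

The Davis--Kahan theorem gives (d) with the span of the vectors $\hat\psi_j$, $\lambda_j=\lambda$, in place of the span of the sampled $f_l$. By Theorem~\ref{thm:pop}, each such $\psi_j$ is within $o(1)$ in $L^2(\mu)$ of a linear combination of the $f_l$. By Markov's inequality the same holds for the sampled vectors, which completes the proof.
\end{proof}

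\subsection{Hubs of the nearest-neighbour graph}

\begin{proof}[Proof of Proposition~\ref{prop:knn}]
In this proof $D=\log(N/K)\asymp\log N$, and $J$ is defined accordingly. For $t>0$ let $Q_x(\mathrm dy)\propto e^{-|x-y|^2/(2t)}\gamma(\mathrm dy)$ and $Q=\gamma(\mathrm dx)Q_x(\mathrm dy)$. The function $\mathcal L(x,y)=\log(\mathrm dQ_x/\mathrm d\gamma)(y)$ is, for each $x$, a decreasing function of $|x-y|$.

Put $r_k=\sigma_k^2/t$. Under $Q_x$ the $y_k$ are independent Gaussians with means $r_kx_k/(1+r_k)$ and variances $\sigma_k^2/(1+r_k)$. Under $Q$, it follows that $y_k$ has variance $\sigma_k^2(1-r_k/(1+r_k)^2)$, and that
\[
\int\mathcal L\diff Q=\frac12\sum_k\Big(\log(1+r_k)-\frac{r_k}{(1+r_k)^2}\Big)\asymp t^{-1/\alpha},\qquad
\operatorname{Var}_Q\mathcal L\lesssim\sum_k\min(1,r_k)^2\lesssim t^{-1/\alpha}.
\]
For $\eta\in(0,\frac14)$ choose $t$ so that this mean equals $(1-2\eta)D$. Then $r_k\asymp1$ on $J$, uniformly in $\eta$. By Chernoff's bound there are $c_0,c_1\in(0,1)$, independent of $\eta$, such that
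\[
\mathcal H_N=\Big\{y:\sum_{k\in J}y_k^2/\sigma_k^2\le(1-c_0)|J|\Big\}
\]
satisfies $\gamma(\mathcal H_N)\le e^{-c_1D}$ and $Q(y\notin\mathcal H_N)\le e^{-c_1D}$. Take $\eta=c_1/4$.

Let $\mathcal B_x=\{y:\mathcal L(x,y)\ge(1-3\eta)D\}$, a ball centred at $x$. By Chebyshev's inequality, for $x$ outside a set of probability $o(1)$ we have $Q_x(|\mathcal L-(1-2\eta)D|\le\eta D)\ge\frac12$. For such $x$,
\[
\gamma(\mathcal B_x)\ge\tfrac12e^{-(1-\eta)D}=\frac{Ke^{\eta D}}{2N}.
\]
So with high probability $\mathcal B_{X_1}$ contains the $K$ nearest neighbours of $X_1$. On the other hand, the expected number of $j\ne1$ with $X_j\in\mathcal B_{X_1}\setminus\mathcal H_N$ is at most
\[
Ne^{-(1-3\eta)D}Q(y\notin\mathcal H_N)\le Ke^{-c_1D/4}=o(K).
\]
By exchangeability, the expected fraction of arrows ending outside $\mathcal H_N$ tends to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2024)]{agarwal}
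M.~Agarwal, Z.~Harchaoui, G.~Mulcahy and S.~Pal. Iterated Schr\"odinger bridge approximation to Wasserstein gradient flows. arXiv:2406.10823, 2024.

\bibitem[Bakry and \'Emery(1985)]{bakry}
D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}. Springer, 1985.

\bibitem[Borell(1974)]{borell}
C.~Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 12, 1974.

\bibitem[Brascamp and Lieb(1976)]{brascamp}
H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 22, 1976.

\bibitem[Calder and Garc\'ia~Trillos(2022)]{calder}
J.~Calder and N.~Garc\'ia~Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. \emph{Applied and Computational Harmonic Analysis}, 60, 2022.

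\bibitem[Cheng and Landa(2022)]{cheng}
X.~Cheng and B.~Landa. Bi-stochastically normalized graph Laplacian: convergence to manifold Laplacian and robustness to outlier noise. arXiv:2206.11386, 2022.

\bibitem[Da~Prato et~al.(1992)]{daprato}
G.~Da~Prato, P.~Malliavin and D.~Nualart. Compact families of Wiener functionals. \emph{C. R. Acad. Sci. Paris, S\'erie I}, 315, 1992.

\bibitem[Diaconis and Freedman(1987)]{diaconis}
P.~Diaconis and D.~Freedman. A dozen de Finetti-style results in search of a theory. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 23, 1987.

\bibitem[Divol(2026)]{divol}
V.~Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

\bibitem[Eckstein and Nutz(2024)]{eckstein}
S.~Eckstein and M.~Nutz. Convergence rates for regularized optimal transport via quantization. \emph{Mathematics of Operations Research}, 49, 2024.

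\bibitem[Fukushima and Hino(2001)]{fukushima}
M.~Fukushima and M.~Hino. On the space of BV functions and a related stochastic calculus in infinite dimensions. \emph{Journal of Functional Analysis}, 183, 2001.

\bibitem[Garriz-Molina et~al.(2024)]{garriz}
A.~Garriz-Molina, A.~Gonz\'alez-Sanz and G.~Mordant. Infinitesimal behavior of quadratically regularized optimal transport and its relation with the porous medium equation. arXiv:2407.21528, 2024.

\bibitem[Gonz\'alez-Sanz and Nutz(2026a)]{gsn1}
A.~Gonz\'alez-Sanz and M.~Nutz. Geometry and convergence of quadratically regularized optimal transport I. arXiv:2609.20400, 2026.

\bibitem[Gonz\'alez-Sanz and Nutz(2026b)]{gsn2}
A.~Gonz\'alez-Sanz and M.~Nutz. Geometry and convergence of quadratically regularized optimal transport II. arXiv:2610.02077, 2026.

\bibitem[Gvalani and Koch(2026)]{gvalani}
R.~S. Gvalani and L.~Koch. Sparsity and uniform regularity for regularised optimal transport. arXiv:2601.05130, 2026.

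\bibitem[Janati et~al.(2020)]{janati}
H.~Janati, B.~Muzellec, G.~Peyr\'e and M.~Cuturi. Entropic optimal transport between unbalanced Gaussian measures has a closed form. In \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem[Koltchinskii and Gin\'e(2000)]{koltchinskii}
V.~Koltchinskii and E.~Gin\'e. Random matrix approximation of spectra of integral operators. \emph{Bernoulli}, 6, 2000.

\bibitem[Landa et~al.(2021)]{landa}
B.~Landa, R.~R. Coifman and Y.~Kluger. Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. \emph{SIAM Journal on Mathematics of Data Science}, 3, 2021.

\bibitem[Ledoux(1988)]{ledoux}
M.~Ledoux. Isop\'erim\'etrie et in\'egalit\'es de Sobolev logarithmiques gaussiennes. \emph{C. R. Acad. Sci. Paris, S\'erie I}, 306, 1988.

\bibitem[Lorenz et~al.(2021)]{lorenz}
D.~A. Lorenz, P.~Manns and C.~Meyer. Quadratically regularized optimal transport. \emph{Applied Mathematics and Optimization}, 83, 2021.

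\bibitem[Matsumoto et~al.(2022)]{matsumoto}
T.~Matsumoto, S.~Zhang and G.~Schiebinger. Beyond kNN: adaptive, sparse neighborhood graphs via optimal transport. arXiv:2208.00604, 2022.

\bibitem[Minh(2023)]{minh}
H.~Q. Minh. Entropic regularization of Wasserstein distance between infinite-dimensional Gaussian measures and Gaussian processes. \emph{Journal of Theoretical Probability}, 36, 2023.

\bibitem[Nutz(2025)]{nutz}
M.~Nutz. Quadratically regularized optimal transport: existence and multiplicity of potentials. \emph{SIAM Journal on Mathematical Analysis}, 2025. arXiv:2404.06847.

\bibitem[Pisier(1986)]{pisier}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

\bibitem[Radovanovi\'c et~al.(2010)]{radovanovic}
M.~Radovanovi\'c, A.~Nanopoulos and M.~Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{Journal of Machine Learning Research}, 11, 2010.

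\bibitem[Rudelson and Vershynin(2007)]{rudelson}
M.~Rudelson and R.~Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \emph{Journal of the ACM}, 54, 2007.

\bibitem[Van~Assel et~al.(2023)]{vanassel}
H.~Van~Assel, T.~Vayer, R.~Flamary and N.~Courty. SNEkhorn: dimension reduction with symmetric entropic affinities. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Wiesel and Xu(2024)]{wiesel}
J.~Wiesel and X.~Xu. Sparsity of quadratically regularized optimal transport: bounds on concentration and bias. arXiv:2410.03425, 2024.

\bibitem[Wormell and Reich(2021)]{wormell}
C.~L. Wormell and S.~Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. \emph{SIAM Journal on Numerical Analysis}, 59, 2021.

\bibitem[Zass and Shashua(2006)]{zass}
R.~Zass and A.~Shashua. Doubly stochastic normalization for spectral clustering. In \emph{Advances in Neural Information Processing Systems}, 2006.

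\bibitem[Zhang et~al.(2023)]{zhang}
S.~Zhang, G.~Mordant, T.~Matsumoto and G.~Schiebinger. Manifold learning with sparse regularised optimal transport. arXiv:2307.09816, 2023.

\bibitem[Zhong et~al.(2026)]{zhong}
Z.~Zhong, Y.~Korolev and M.~Thorpe. Large data limits of Laplace learning for Gaussian measure data in infinite dimensions. arXiv:2601.14515, 2026.

\end{thebibliography}

\end{document}
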